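\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ad}{{\rm adv}}
\newcommand{\err}{\texttt{err}}
\newcommand{\hX}{\widehat{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\title{Secure Stochastic Convex Optimization in Every Dimension:\\ Optimal Exponents and a Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
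\maketitle

\begin{abstract}
In secure stochastic convex optimization, a learner minimizes a Lipschitz convex function with growth exponent $\kappa$ by querying a noisy first-order oracle. An adversary who sees only the queries must locate the minimizer with probability at most $\delta^\ad$. Tang, Ho and Liu gave the rate $\eps^{-2(\kappa-1)}/\delta^\ad$ for point error and $\eps^{-2(\kappa-1)/\kappa}/\delta^\ad$ for function error, with a protocol for one dimension. We treat every fixed dimension $d$. If privacy must hold under every prior whose minimizer is uniform at the scale of the learner's accuracy, the query complexity is, up to logarithmic factors, $\eps^{-(\kappa-1)\max\{2,d-1\}}/\delta^\ad$ for point error and $\eps^{-(\kappa-1)\max\{2,d\}/\kappa}/\delta^\ad$ for function error. The one-dimensional rates thus persist precisely for $d\le3$ and $d\le2$, respectively. If privacy is required only for exactly uniform minimizers, our bounds remain tight in these low dimensions, and we prove that the exponent of $1/\eps$ still grows linearly in $d$, with the same leading coefficient.
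\end{abstract}

\section{Introduction}
An iterative optimization method moves its queries towards the solution, so the queries disclose the solution to anyone who can read them. A firm that tests prices shows them to its competitors. A server that trains a model by federated learning sends the iterates to every participant. In both cases the observer may obtain the result without seeing any of the feedback. In both cases the decision variable also usually has several coordinates.

Tang, Ho and Liu~\cite{THL} formulated this as \emph{secure} stochastic convex optimization. The learner must have error below $\eps$ with probability $1-\delta$, and the adversary may have error at most $\eps^\ad$ only with probability $\delta^\ad$. For Lipschitz convex functions with growth exponent $\kappa$, their main result is that the query complexity has order
\begin{equation}\label{eq:old}
\frac{\eps^{-2(\kappa-1)}}{\delta^\ad}\quad\text{(point error)},\qquad
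\frac{\eps^{-2(\kappa-1)/\kappa}}{\delta^\ad}\quad\text{(function error)},
\end{equation}
up to logarithms. This is $1/\delta^\ad$ times the non-secure rate~\cite{RS}. Their lower bound is stated on $[0,1]^d$, their protocol is given for $d=1$, and they ask how the complexity depends on the dimension.

We show that the dimension enters the exponent of $1/\eps$. As in~\cite{THL}, the adversary's prior belief about the minimizer is uniform. We call a prior on functions \emph{$h$-uniform} if its minimizer is uniform up to a displacement of size $h$, and we require privacy under every such prior. Let $r$ be the distance to which the accuracy requirement determines the minimizer: $r=\eps$ for point error and $r\asymp\eps^{1/\kappa}$ for function error. Our results hold for all fixed $d\ge1$ and $\kappa>1$, with no smoothness or separability assumption.
\begin{itemize}
\item At resolution $h=r$, the secure query complexity is (Theorems~\ref{thm:lower} and~\ref{thm:upper})
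\begin{equation}\label{eq:new}
\widetilde\Theta\Big(\frac{\eps^{-(\kappa-1)\max\{2,\,d-1\}}}{\delta^\ad}\Big)\ \text{(point error)},\qquad
\widetilde\Theta\Big(\frac{\eps^{-(\kappa-1)\max\{2,\,d\}/\kappa}}{\delta^\ad}\Big)\ \text{(function error)}.
\end{equation}
A coarser resolution $h>r$ multiplies the complexity by $(h/r)^d$.
\item For exactly uniform priors ($h=0$), the rates~\eqref{eq:old} are optimal when $d\le3$ for point error and when $d\le2$ for function error. They are unattainable, by a polynomial factor, for every $d\ge6$. Moreover, the lower bounds in~\eqref{eq:new} hold with $(\sqrt d-1)^2$ in place of the maxima (Theorem~\ref{thm:exact}). We do not determine the exact exponent at $h=0$ outside the low dimensions.
\end{itemize}

The lower bounds use the fact that the \emph{shape} of the objective can tell the adversary where its minimizer is. We attach a random key, such as the orientation of a thin valley, to each region of the domain. An accurate learner must make queries that fit the key of the true region. Her decoys fit the keys of the other regions only by chance.

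The protocol therefore has to hide the shape. It narrows down the minimizer in stages, and within each stage it queries non-adaptively. The main step is an estimator for averages of the objective along segments, computed from gradients at uniformly random points. Its kernel is square integrable for $d\le2$, diverges logarithmically for $d=3$, and diverges polynomially for $d\ge4$. This produces the critical dimension.

\paragraph{Related work.}
Tsitsiklis, Xu and Xu~\cite{TXX} introduced learner privacy for binary search, together with the idea of replicating a search across subintervals. Xu~\cite{Xu} proved lower bounds with the proportional-sampling adversary. Xu, Xu and Yang~\cite{XXY1} sharpened these bounds and treated noisy responses and coordinatewise search. We use replication directly, and our adversary is a variant of proportional sampling.

Apart from~\cite{THL}, the closest work is that of Xu, Xu and Yang~\cite{XXY2}, who study exact gradients under minimax and Bayesian privacy. They cover one dimension and separable functions, and leave non-separable functions open. They also observe that privacy cannot hold for every function against every estimator, as the conference version of~\cite{THL} required, because a constant guess is correct for some function. The revised version of~\cite{THL} restricts attention to adversaries with a uniform prior and consistent beliefs. Definition~\ref{def:private} is our formalization of that requirement. Jain and Krishnamurthy~\cite{JK} study a different model, in which the learner schedules learning steps and obfuscating steps.

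Two of our tools have precedents elsewhere. Perturbing an estimate and then searching a smaller region around it is the localization method of differentially private optimization~\cite{FKT,ALD}. The benefit of derivative data in nonparametric regression is studied in~\cite{HY,DC}. See also~\cite{AGT} for estimating the minimizer of a smooth function from passively sampled values.

\section{Problem Formulation}
Let $f$ be an unknown convex function on $\cX=[0,1]^d$, with minimizer $x_f^*$ and minimum $f^*$. At times $t=1,\dots,T$ the learner chooses a query $X_t\in\cX$, using earlier responses and her own randomness. She then outputs $\hX\in\cX$. The adversary knows her algorithm and sees the sequence $X^T=(X_1,\dots,X_T)$. His estimate $\hX^\ad\in\cX$ is an arbitrary randomized function of $X^T$.

\paragraph{Objective.}
The error $\err(x,f)$ is either the point error $\|x-x_f^*\|$ or the function error $f(x)-f^*$. The norm is Euclidean.

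\begin{defn}[Accuracy]
An algorithm is $(\eps,\delta)$-accurate on a class $\cF$ if $\bP_f(\err(\hX,f)\ge\eps)\le\delta$ for every $f\in\cF$.
\end{defn}

\begin{defn}[Privacy]\label{def:private}
Let $h\ge0$. A prior on $\cF$ is \emph{$h$-uniform} if a draw $f$ from it can be coupled with a uniform point $U\in\cX$ so that $\|x_f^*-U\|_\infty\le h$ almost surely. An algorithm is $(\eps^\ad,\delta^\ad)$-private \emph{at resolution $h$} if
\[
\bP\big(\err(\hX^\ad,f)\le\eps^\ad\big)\le\delta^\ad
\]
for every $h$-uniform prior and every adversary. The probability includes the draw of $f$.
\end{defn}

\begin{defn}[Secure query complexity]
We write $T_h$ for the smallest $T$ for which some algorithm with $T$ queries is both $(\eps,\delta)$-accurate and $(\eps^\ad,\delta^\ad)$-private at resolution $h$.
\end{defn}

\begin{rmk}
Definition~\ref{def:private} averages over the location of the minimizer and takes the worst case over everything else about $f$. The complexity $T_h$ is nondecreasing in $h$. A positive $h$ admits priors that are uniform over a grid or a similar finite set. The lower bounds of~\cite{THL} also use finitely supported priors.
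\end{rmk}

\subsection{Problem Classes}
\paragraph{Functions.}
Fix $\kappa>1$ and $\lambda,L>0$. The class $\cF^\kappa$ consists of the convex $L$-Lipschitz functions on $\cX$ with
\[
f(x)-f^*\ge\tfrac\lambda2\|x-x_f^*\|^\kappa\qquad(x\in\cX).
\]
We assume throughout that $L\ge2\kappa\lambda d^{(\kappa-1)/2}$. Up to a factor $4\kappa$, this is necessary for every point of $\cX$ to be a possible minimizer.

\paragraph{Oracle.}
An instance includes a measurable choice of subgradients $g(x)$ with $\|g(x)\|\le L$. The response to $x$ is $(f(x)+Z_1,\,g(x)+Z_2)$, where $(Z_1,Z_2)\sim\mathcal N(0,\sigma^2I_{d+1})$ is drawn afresh for each query.

\paragraph{Scales.}
The following notation lets us treat the two error measures together.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $r$ & $q$ & $\rho_-$ & $\rho_+$\\
\midrule
point error & $\eps$ & $d-1$ & $\eps^\ad$ & $\eps^\ad$\\
function error & $(2\eps/\lambda)^{1/\kappa}$ & $d$ & $\eps^\ad/L$ & $(2\eps^\ad/\lambda)^{1/\kappa}$\\
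\bottomrule
\end{tabular}
\end{center}
The adversary succeeds if his estimate is within $\rho_-$ of $x_f^*$, and only if it is within $\rho_+$. Put
\[
\Delta=\frac\lambda2r^\kappa,\qquad M=\frac{Lr}{\Delta}=\frac{2L}{\lambda r^{\kappa-1}},\qquad p=\max\{2,q\},\qquad
\ell=\begin{cases}\log M&\text{if }q=2,\\1&\text{otherwise.}\end{cases}
\]
Note that $M\ge4r^{1-\kappa}$. The letters $c,C$ denote positive constants that depend only on $d$ and $\kappa$ and may change from line to line. Logarithms are natural.

\section{Lower Bounds on Secure Query Complexity}
We first give three general lemmas, proved in Appendix~\ref{app:lemmas}. We then apply them at positive resolution and at resolution zero.

\subsection{A framework based on keyed priors}
\paragraph{Difficult instances.}
As in~\cite{THL}, we take maxima of convex functions so that different instances agree outside a small region. Here the regions are thin and nested. Set
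\[
\Gamma=28d^2,\qquad a=(8\kappa\Gamma^d)^{\kappa-1}\Delta,\qquad w_0=2^{d+1}a/L=Cr/M.
\]
In this section $r\le c$ is small enough that $w_0\le r\le1/4$. For a subspace $V\subseteq\bR^d$ with orthogonal projection $P_V$, and a width $w\in[w_0,r]$, define the norm
\[
N(x)=\big\|r^{-1}P_Vx+w^{-1}P_{V^\perp}x\big\|,\qquad\text{so that}\quad \|x\|/r\le N(x)\le\|x\|/w.
\]
Fix $k\in\{0,\dots,d-1\}$. Let $b_j=\Gamma^{k-j}$ for $0\le j\le k$, and $b_{k+1}=0$. A \emph{chain of depth $k$} is a sequence $\theta_0,\dots,\theta_{k+1}=\theta$ in $\cX$ such that
\[
N(\theta_{j+1}-\theta_j)\le b_j\ \ (j<k),\qquad N(\theta-\theta_k)=1,\qquad \theta':=2\theta_k-\theta\in\cX.
\]
For point error we also require $\theta-\theta_k\in V$. The function of the chain is
\begin{gather*}
f=\max_{0\le j\le k+1}\varphi_j+\psi,\\
\varphi_j(x)=2^{k+1-j}a\big(N(x-\theta_j)-2b_j\big),\qquad
\psi(x)=\lambda\big(\|x-\theta_0\|-2b_0r\big)_+^\kappa.
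\end{gather*}
We take $g$ to be $\nabla\psi$ plus the least-norm subgradient of $\max_j\varphi_j$ on $\bR^d$. For $j\le k$ let $E_j=\{x:N(x-\theta_j)\le6b_j\}$.

\begin{lem}\label{lem:chain}
The function $f$ belongs to $\cF^\kappa$, and $f(x)\ge aN(x-\theta)$ with $f(\theta)=0$. We have $E_0\supseteq\dots\supseteq E_k$. Outside $E_j$, neither $f$ nor $g$ depends on $\theta_{j+1},\dots,\theta_{k+1}$.
\end{lem}

\paragraph{The adversary's estimator.}
Let $\omega_1,\dots,\omega_K$ be independent random \emph{keys}, and let $J$ be an independent uniform index in $\{1,\dots,K\}$. Nature draws $f$ from a distribution $\pi_{J,\omega_J}$ that depends only on $J$ and its key. The adversary knows the keys. He computes scores $s_i(\omega_i,X^T)\ge0$ and selects an index with probability proportional to its score, or arbitrarily if all scores vanish.

\begin{lem}\label{lem:key}
Let $m,\alpha,\eta>0$. Suppose that
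\begin{enumerate}
\item[(i)] $\bP(s_J(\omega_J,X^T)\ge m)\ge\alpha$;
\item[(ii)] $\sum_i\bE\,s_i(\omega_i,x^T)\le\eta T$ for every fixed sequence $x^T\in\cX^T$.
\end{enumerate}
Then there are fixed values of the keys for which, under the prior $K^{-1}\sum_i\pi_{i,\omega_i}$, the adversary selects $J$ with probability at least $\alpha m/(m+\eta T)$.
\end{lem}

\paragraph{The information-theoretic step.}
Condition (i) will come from a standard two-point change of measure; see~\cite{RR} for this method in convex optimization.

\begin{lem}\label{lem:visits}
Let an algorithm be $(\eps,\delta)$-accurate on $\cF^\kappa$ with $\delta\le1/16$. On the function of any chain of depth $k$, with probability at least $1/2$ it makes at least
\[
m(w)=1+\Big\lfloor\frac{\sigma^2w^2\log(1/\delta)}{15\cdot4^da^2}\Big\rfloor
\]
queries in $E_k$.
\end{lem}

\subsection{Deriving the lower bounds}
\paragraph{Positive resolution.}
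Divide the domain into cells of side about $h$, and let the key of a cell be the position of the minimizer inside it. For point error $E_0$ is a tube of length about $r$ and width about $w$. For function error it is a ball of radius about $w$. In both cases it is thin in $q$ directions.

\begin{thm}\label{thm:lower}
Let $\delta,\delta^\ad\le1/16$, $r\le c$ and $0<h\le1$. For both error measures and every $\eps^\ad>0$,
\[
T_h\ \ge\ \frac{c}{\delta^\ad}\Big(\frac hr\Big)^d\Big(M^q+\frac{\sigma^2}{L^2}M^p\log\frac1\delta\Big).
\]
\end{thm}

\paragraph{Exactly uniform minimizers.}
When $h=0$, the position of the minimizer cannot serve as a key. We use the orientation of a $k$-dimensional valley instead. A chain of depth $k$ forces the learner to query $k+1$ points of the valley in general position, and these points reveal its orientation. Let
\[
\gamma_d=\max_{k\in\{0,\dots,d-1\}}\frac{k(d-k)}{k+1}.
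\]

\begin{thm}\label{thm:exact}
Let $\delta,\delta^\ad\le1/16$, $r\le c$ and $\rho_-\ge Cr$. For both error measures,
\[
T_0\ \ge\ \frac{c}{\delta^\ad}\Big(M^{\gamma_d}+\frac{\sigma^2}{L^2}M^2\log\frac1\delta\Big).
\]
\end{thm}

The proofs are in Appendix~\ref{app:main}. In this notation both rates in~\eqref{eq:old} are $M^2/\delta^\ad$. At $h=r$, Theorem~\ref{thm:lower} is polynomially larger as soon as $q\ge3$. For $d\ge2$, the choices $k=1$ and $k=\lfloor\sqrt d\rfloor$ give
\[
\gamma_d\ge\max\big\{(d-1)/2,\ (\sqrt d-1)^2\big\},
\]
so Theorem~\ref{thm:exact} is polynomially larger for $d\ge6$. In every dimension, both theorems replace the bounded confidence factor of~\cite{THL} by $\log(1/\delta)$. The terms $M^q$ and $M^{\gamma_d}$ remain even for a noiseless oracle.

\section{An Optimal Secure Optimization Strategy}
The protocol is built from a subroutine whose queries do not depend on the responses.

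\begin{lem}\label{lem:passive}
Fix either error measure and an accuracy $\eps$ with $r\le1$. Let $\beta\in(0,1/2]$, and let $Q\subset\bR^d$ be an axis-parallel cube of half-side $R\ge2r$. Draw
\[
n=\Big\lceil C\Big(1+\frac{\sigma^2}{L^2}\Big)\Big(\frac Rr\Big)^dM^p\,\ell\,\log\frac{RM}{r\beta}\Big\rceil
\]
independent uniform points of $Q$, and observe a noisy gradient at each one that lies in $\cX$. There is an estimator $\hat x\in\cX$ based on these data such that $\bP(\err(\hat x,f)\ge\eps)\le\beta$ for every $f\in\cF^\kappa$ with $x_f^*+[-2r,2r]^d\subseteq Q$.
\end{lem}

For function error, the estimator compares estimated values of $f$ at nearby points. For point error, it compares averages of $f$ over adjacent segments, which saves one dimension.

We run the subroutine on a sequence of shrinking cubes. Each cube is centered at a random perturbation of the previous estimate. Outside a failure event, the law of the sample points is then at most three times a law that depends only on the point $U$ of Definition~\ref{def:private}. Finally, each sample point is replicated over a lattice with $O(1/\delta^\ad)$ points in the domain, which hides the lattice cell of $U$. Appendix~\ref{app:upper} gives the algorithm and proves the following theorem.

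\begin{thm}\label{thm:upper}
Let $\delta,\delta^\ad\in(0,1)$, $h\ge r$ and $h+\rho_+\le(\delta^\ad)^{1/d}/14$. For both error measures, Algorithm~\ref{alg} is $(\eps,\delta)$-accurate on $\cF^\kappa$ and $(\eps^\ad,\delta^\ad)$-private at resolution $h$. It shows that
\[
T_0\le T_h\ \le\ \frac{C}{\delta^\ad}\Big(\frac hr\Big)^d\Big(1+\frac{\sigma^2}{L^2}\Big)M^p\,\ell\,\log\frac{hM}{r\,\delta\,\delta^\ad}.
\]
\end{thm}

\begin{rmk}
For fixed $L,\lambda$ and $\sigma>0$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give $T_h=\widetilde\Theta((h/r)^dM^p/\delta^\ad)$ on their common range. At $h=r$ this is~\eqref{eq:new}. They match up to a constant factor if $q\ne2$, $\sigma\ge L$ and $\delta\le r\delta^\ad/(hM)$. For $q\le2$, Theorems~\ref{thm:exact} and~\ref{thm:upper} give $T_h=\widetilde\Theta(M^2/\delta^\ad)$ for all $0\le h\le r$. Some restriction like the one on $\rho_+$ is needed, since a blind guess falls within a small distance $\rho$ of a uniform point with probability of order $\rho^d$.
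\end{rmk}

\section{Discussions and Future Directions}
For nonsmooth objectives, security multiplies the query complexity by about $1/\delta^\ad$ in low dimension and changes its exponent in high dimension. Several questions remain. At $h=0$ and $q\ge3$, we have only placed the exponent of $M$ between $\max\{2,\gamma_d\}$ and $q$. The ratio of these bounds tends to one as $d$ grows, but we do not know whether~\eqref{eq:old} is attainable at $h=0$ for $d=4,5$, or for $d=3$ with function error. We have not determined the optimal logarithmic factors at constant $\delta$. Our constants also depend at least exponentially on $d$, so the results do not describe the regime where $d$ grows with $1/\eps$.

\section*{Broader Impact}
The results are theoretical. They show that running decoy copies of a gradient method need not protect a model with several parameters from an observer who knows how the shape of the loss relates to its minimizer. The attacks require detailed prior knowledge, and their purpose here is to delimit what a defense can guarantee.

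\begin{thebibliography}{99}
\bibitem{AGT} A.~Akhavan, D.~Gogolashvili and A.~B.~Tsybakov. Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.
\bibitem{ALD} H.~Asi, D.~Levy and J.~Duchi. Adapting to function difficulty and growth conditions in private optimization. \emph{NeurIPS}, 2021.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{DC} X.~Dai and P.~Chien. Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850.
\bibitem{FKT} V.~Feldman, T.~Koren and K.~Talwar. Private stochastic convex optimization: optimal rates in linear time. \emph{STOC}, 2020.
\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2nd edition, 1983.
\bibitem{HY} P.~Hall and A.~Yatchew. Nonparametric estimation when data on derivatives are available. \emph{Annals of Statistics} 35, 2007.
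\bibitem{JK} A.~Jain and V.~Krishnamurthy. Controlling federated learning for covertness. arXiv:2308.08825.
\bibitem{RR} M.~Raginsky and A.~Rakhlin. Information-based complexity, feedback and dynamics in convex programming. \emph{IEEE Transactions on Information Theory} 57, 2011.
\bibitem{RS} A.~Ramdas and A.~Singh. Optimal rates for stochastic convex optimization under Tsybakov noise condition. \emph{ICML}, 2013.
\bibitem{THL} W.~Tang, C.-J.~Ho and Y.~Liu. Optimal query complexity of secure stochastic convex optimization. \emph{NeurIPS}, 2020. Revised version: arXiv:2104.01926.
\bibitem{TXX} J.~N.~Tsitsiklis, K.~Xu and Z.~Xu. Private sequential learning. \emph{COLT}, 2018. arXiv:1805.02136.
\bibitem{XXY1} J.~Xu, K.~Xu and D.~Yang. Optimal query complexity for private sequential learning against eavesdropping. \emph{AISTATS}, 2021. arXiv:1909.09836.
\bibitem{XXY2} J.~Xu, K.~Xu and D.~Yang. Learner-private convex optimization. \emph{ICML}, 2021. arXiv:2102.11976.
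\bibitem{Xu} K.~Xu. Query complexity of Bayesian private learning. \emph{NeurIPS}, 2018. arXiv:1911.06903.
\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
Summing a geometric series gives $N(\theta_i-\theta_j)\le2b_j$ for $i\ge j$. Hence $\varphi_j(\theta)\le0$ for all $j$, and $\|\theta-\theta_0\|\le2b_0r$. It follows that $\psi(\theta)=0$ and $f(\theta)=0$. Also $f(x)\ge aN(x-\theta)+\psi(x)$.

The function $f$ is convex. Each $\varphi_j$ is Lipschitz with constant $2^da/w\le L/2$. On $\cX$ we have $\|\nabla\psi\|\le\kappa\lambda d^{(\kappa-1)/2}\le L/2$. So $f$ is $L$-Lipschitz and $\|g\|\le L$.

For the growth condition let $t=\|x-\theta\|$. If $t\le8\kappa b_0r$, then $f(x)\ge at/r\ge\frac\lambda2t^\kappa$ by the choice of $a$. Otherwise, by Bernoulli's inequality,
\[
f(x)\ge\psi(x)\ge\lambda(t-4b_0r)^\kappa\ge\lambda\Big(1-\frac1{2\kappa}\Big)^\kappa t^\kappa\ge\frac\lambda2t^\kappa.
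\]

The sets $E_j$ are nested because $6b_{j+1}+b_j\le6b_j$. If $x\notin E_j$ and $i>j$, then
\[
\varphi_i(x)\le2^{k-j}a\big(N(x-\theta_j)+2b_j\big)\le2^{k-j}a\big(2N(x-\theta_j)-4b_j\big)=\varphi_j(x).
\]
Thus $\max_i\varphi_i=\max_{i\le j}\varphi_i$ on the open set $\bR^d\setminus E_j$, and the two functions have the same subdifferentials there.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
The run of the learner depends on the keys only through $\omega_J$. So, given $(J,\omega_J,X^T)$, the other keys retain their original distributions. By (ii), the sum $F=\sum_{i\ne J}s_i$ has conditional expectation at most $\eta T$. On the event $s_J\ge m$, the adversary selects $J$ with probability $s_J/(s_J+F)\ge m/(m+F)$. By the conditional Jensen inequality and (i), his success probability, averaged over the keys, is at least $\alpha m/(m+\eta T)$. Some value of the keys attains at least this average.
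\end{proof}

\subsection{Proof of Lemma~\ref{lem:visits}}
\begin{proof}
Replacing $\theta$ by $\theta'$ gives another chain. Call its function $\tilde f$ and its subgradient $\tilde g$. No point has error below $\eps$ for both $f$ and $\tilde f$. For point error this holds because $\|\theta-\theta'\|=2r=2\eps$. For function error it holds because $f(x)+\tilde f(x)\ge aN(\theta-\theta')=2a\ge2\eps$.

By Lemma~\ref{lem:chain}, the two oracles agree outside $E_k$. Inside $E_k$ we have $|f-\tilde f|\le2a$ and $\|g-\tilde g\|\le2^{d+1}a/w$. Since $w\le1$, the Kullback--Leibler divergence between the two responses to a query is at most
\[
\frac{4a^2+4^{d+1}a^2/w^2}{2\sigma^2}\le\frac{5\cdot4^da^2}{2\sigma^2w^2}.
\]
Halt the algorithm when it submits its $m(w)$-th query in $E_k$, before that query is answered. By the chain rule, the divergence between the laws of the halted run under $f$ and $\tilde f$ is at most $m(w)-1$ times the bound above. It is therefore at most $\frac16\log(1/\delta)$. If $\sigma=0$, then $m(w)=1$ and the two laws coincide.

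Let $A$ be the event that the algorithm is never halted and $\err(\hX,f)<\eps$. Accuracy gives $\bP_{\tilde f}(A)\le\delta$. If the lemma fails, then $\bP_f(A)\ge1/2-\delta\ge7/16$. By data processing, the divergence is then at least
\[
\bP_f(A)\log\frac1{\bP_{\tilde f}(A)}-\log2\ \ge\ \frac7{16}\log\frac1\delta-\log2\ \ge\ \frac3{16}\log\frac1\delta.
\]
This is a contradiction, since $3/16>1/6$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:passive}}
\begin{proof}
Let $w=c_1\Delta/L=c_1r/M$, where $c_1\le1$ is fixed in Step~4. Then $w\le r/4$. The constants in Steps~2 and~3 do not depend on $c_1$.

Choose a grid $\cG\subset\cX$ such that every point of $\cX$ is within $w$ of $\cG$ and $|\cG\cap Q|\le C(R/w)^d$. For $x\in\cG$ let $W_x=(x+[-r,r]^d)\cap\cX$. This is a box with sides between $r$ and $2r$. Call $x$ a \emph{candidate} if $W_x\subseteq Q$. A grid point $x_0$ nearest to $x^*=x_f^*$ is a candidate.

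\medskip\noindent\emph{Step 1: a test for optimality.}
For point error, the \emph{partners} of $x$ are the $z\in\cG$ with $r/4\le\|z-x\|\le r$, and
\[
D(x,z)=2\int_0^{1/2}f(x+t(z-x))\,dt-2\int_{1/2}^1f(x+t(z-x))\,dt.
\]
For function error, the partners are the $z\in\cG$ with $\|z-x\|\le r$, and $D(x,z)=f(x)-f(z)$. In both cases $D$ is $2L$-Lipschitz in each argument. Since $f$ is nondecreasing along rays from $x^*$, we have $D(x^*,z)\le0$. Hence
\begin{equation}\label{eq:good}
D(x_0,z)\le2Lw\quad\text{for all }z.
\end{equation}
We claim that for every $x\in\cG$ with $\err(x,f)\ge\eps$,
\begin{equation}\label{eq:bad}
D(x,z)\ge4^{-\kappa}\Delta-2Lw\quad\text{for some partner }z.
\end{equation}
Let $e$ be the unit vector from $x^*$ towards $x$, and let $\phi(t)=f(x^*+te)-f^*$. Convexity and growth give $\phi(t+s)-\phi(t)\ge\phi(s)\ge\frac\lambda2s^\kappa$ for $t,s\ge0$ with $t+s\le\|x-x^*\|$.

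If $\|x-x^*\|\ge r/2$, put $z_0=x-(r/2)e$. For point error, $D(x,z_0)$ is an average of increments of $\phi$ with $s=r/4$. For function error it is one increment with $s=r/2$. Either way $D(x,z_0)\ge4^{-\kappa}\Delta$. The case $\|x-x^*\|<r/2$ arises only for function error, and then $z_0=x^*$ gives $D(x,z_0)\ge\eps=\Delta$. A grid point within $w$ of $z_0$ is a partner of $x$, which proves~\eqref{eq:bad}.

\medskip\noindent\emph{Step 2: averages of $f$ as integrals of its gradient.}
Fix a candidate $x$. Write $W=W_x$, and let $f_W$ be the mean of $f$ on $W$. We use the identity behind the classical potential estimate~\cite[Lemma~7.16]{GT}. For $u\in W$ and a unit vector $e$, let $t_e=\max\{t\ge0:u+te\in W\}$. The function $f$ is Lipschitz, and $g=\nabla f$ almost everywhere. Polar coordinates around $u$ and Fubini's theorem give
\[
f(u)-f_W=-\frac1{|W|}\int_{\mathbb S^{d-1}}\int_0^{t_e}t^{d-1}\int_0^t\langle g(u+se),e\rangle\,ds\,dt\,de
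=\int_W\langle\Psi(u,y),g(y)\rangle\,dy,
\]
where
\[
\Psi(u,u+se)=-\frac{t_e^d-s^d}{d\,|W|\,s^{d-1}}\,e.
\]
For $d=1$ the sphere carries counting measure. Since $t_e\le2\sqrt d\,r$ and $|W|\ge r^d$, we have $\|\Psi(u,y)\|\le C\|u-y\|^{1-d}$.

For a probability measure $\mu$ on $W$, define
\[
\Psi_\mu(y)=\int\Psi(u,y)\,\mathbf 1\{\|u-y\|\ge w\}\,\mu(du)\quad(y\in W),
\]
and $\Psi_\mu=0$ outside $W$. The integral of $\|y\|^{1-d}$ over the ball of radius $w$ about the origin is $Cw$. So
\begin{equation}\label{eq:bias}
\Big|\int f\,d\mu-f_W-\int_W\langle\Psi_\mu,g\rangle\Big|\le CLw.
\end{equation}
For each partner $z$ we can write $D(x,z)=\int f\,d\mu_1-\int f\,d\mu_2$. For function error, $\mu_1$ and $\mu_2$ are point masses in $W$. For point error they are uniform on segments in $W$ of length at least $r/8$. The unknown $f_W$ cancels in the difference.

\medskip\noindent\emph{Step 3: the size of the kernel.}
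Let $\Lambda=r/w\ge4$. Let $\ell'=\log\Lambda$ if $q=2$, and $\ell'=1$ otherwise. For the measures just described, we claim that
\begin{equation}\label{eq:kernel}
\sup\|\Psi_\mu\|\le Cw\,r^{-d}\Lambda^p,\qquad \int\|\Psi_\mu\|^2\le Cw^2r^{-d}\Lambda^p\ell'.
\end{equation}
Under a dilation, the two sides of each inequality scale in the same way. We may therefore take $r=1$, and the right sides become $Cw^{1-p}$ and $Cw^{2-p}\ell'$. We start from
\[
\|\Psi_\mu(y)\|\le C\int(w+\|u-y\|)^{1-d}\,\mu(du).
\]
The affine hull of the support of $\mu$ has codimension $q$. Let $s$ be the distance from $y$ to this hull. For a point mass, the integral equals $(w+s)^{1-d}$. For a segment it is at most $C\int_0^C(w+s+t)^{1-d}\,dt$.

If $q\ge2$, both cases give $\|\Psi_\mu(y)\|\le C(w+s)^{1-q}$. This proves the first bound, and
\[
\int\|\Psi_\mu\|^2\le C\int_0^C(w+s)^{2-2q}s^{q-1}\,ds\le
\begin{cases}C\log(1/w)&\text{if }q=2,\\ Cw^{2-q}&\text{if }q\ge3.\end{cases}
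\]
If $q\le1$, there are two cases. For $d=1$ the kernel is bounded by $C$. For a segment in $d=2$ it is at most $C\log(1+C/(w+s))$, which is at most $C/w$ and has square integral at most $C$ over $W$. This proves~\eqref{eq:kernel}.

\medskip\noindent\emph{Step 4: estimation.}
Let $\xi_1,\dots,\xi_n$ be the sample points and $\hat g_i$ the noisy gradients, with $\hat g_i=0$ if $\xi_i\notin\cX$. Put $\zeta_i=|Q|\langle\Psi_\mu(\xi_i),\hat g_i\rangle$. Since $W\subseteq Q$, we have $\bE\zeta_i=\int_W\langle\Psi_\mu,g\rangle$. By~\eqref{eq:kernel}, with $H=C(R/r)^d\Lambda^p\ell'$,
\[
|Q|\sup\|\Psi_\mu\|\le Hw,\qquad |Q|\int\|\Psi_\mu\|^2\le Hw^2.
\]
The $j$-th absolute moment of a standard normal variable is at most $j!$. So for integers $j\ge2$, Minkowski's inequality gives
\[
\bE|\zeta_i|^j\le j!\,(L+\sigma)^j|Q|^{j-1}\int\|\Psi_\mu\|^j\le\frac{j!}2\,\nu B^{j-2},
\]
where $\nu=2(L+\sigma)^2Hw^2$ and $B=(L+\sigma)Hw$. Under this moment condition, Bernstein's inequality~\cite[Theorem~2.10]{BLM} states that for every $t>0$,
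\[
\bP\Big(\Big|\frac1n\sum_i\zeta_i-\bE\zeta_1\Big|\ge\sqrt{\frac{2\nu t}n}+\frac{Bt}n\Big)\le2e^{-t}.
\]
If $n\ge(1+\sigma/L)^2Ht$, the threshold is at most $3Lw$.

There are at most $C(R/w)^{2d}$ pairs of a candidate and a partner. Take $t=C\log(R/(w\beta))$, apply a union bound, and use~\eqref{eq:bias}. The differences $\widehat D(x,z)$ of the two empirical means then satisfy, with probability at least $1-\beta$,
\[
|\widehat D(x,z)-D(x,z)|\le C_1Lw\quad\text{for all such pairs},
\]
where $C_1$ depends only on $d$.

Let $\hat x$ be a candidate that minimizes the maximum of $\widehat D(x,z)$ over its partners $z$. (If $Q$ misses the required neighborhood of $x^*$, there may be no candidate. In that case output any fixed point of $\cX$.) Choose $c_1=4^{-\kappa}/(2C_1+5)$. On the event above, \eqref{eq:good} shows that the maximum for $x_0$ is at most $(C_1+2)Lw$. By~\eqref{eq:bad}, it is at least $(C_1+3)Lw$ for every candidate with error at least $\eps$. Hence $\err(\hat x,f)<\eps$. Since $\Lambda=M/c_1$ and $M\ge4$, the sample size in the statement suffices.
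\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Consider an accurate algorithm with $T$ queries that is private at resolution $h$. Let $V$ be the span of the first coordinate vector $e_1$ for point error, and $V=\{0\}$ for function error. Then $\dim V^\perp=q$. Fix $w\in[w_0,r]$.

Every $\theta\in\cX$ ends a chain of depth $0$, namely the one with $\theta_0=\theta\pm e_1/N(e_1)$. We take the plus sign if the first coordinate of $\theta$ is at most $1/2$, and the minus sign otherwise. Both $\theta_0$ and $\theta'$ lie in $\cX$ because $1/N(e_1)\le r\le1/4$. Let $f_\theta$ be the function of this chain. Its set $E_0$ is contained in $\{x:N(x-\theta)\le7\}$.

Partition $\cX$ into $K=\lceil1/h\rceil^d$ equal cubes. Their side lies in $[h/2,h]$. Let the key $\omega_i$ be uniform in cube $i$, and let $\pi_{i,\omega_i}$ be the point mass at $f_{\omega_i}$. For all values of the keys, the resulting prior is $h$-uniform: take $U$ uniform in cube $J$. Define
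\[
s_i(\omega_i,x^T)=\#\{t:N(x_t-\omega_i)\le7\}.
\]
By Lemma~\ref{lem:visits}, condition (i) of Lemma~\ref{lem:key} holds with $m=m(w)$ and $\alpha=1/2$. Condition (ii) holds with
\[
\eta=K\cdot\big|\{x:N(x)\le7\}\big|\le C(r/h)^d(w/r)^q.
\]
The adversary outputs the key of the selected cube. If he selects $J$, his error is zero. Privacy therefore gives $\delta^\ad\ge m/(2(m+\eta T))$, and so
\[
T\ge\frac{m}{4\delta^\ad\eta}\ge\frac c{\delta^\ad}\Big(\frac hr\Big)^d\Big(\frac rw\Big)^q\Big(1+\frac{\sigma^2w^2}{\Delta^2}\log\frac1\delta\Big).
\]
At $w=w_0=C\Delta/L$, the product of the last two factors is at least $cM^q(1+\sigma^2L^{-2}\log(1/\delta))$. At $w=r$ it is at least $\sigma^2L^{-2}M^2\log(1/\delta)$. Taking the larger of the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Consider an accurate algorithm with $T$ queries that is private at resolution $0$.

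First use the functions $f_\theta$ of the preceding proof, with $w=r$ and $\theta$ uniform in $\cX$. Let the adversary output a uniformly chosen query. By Lemma~\ref{lem:visits}, it is within $7r\le\rho_-$ of $\theta$ with probability at least $m(r)/(2T)$. Hence
\[
T\ge\frac{m(r)}{2\delta^\ad}\ge\frac c{\delta^\ad}\Big(1+\frac{\sigma^2}{L^2}M^2\log\frac1\delta\Big).
\]
It remains to prove that $T\ge cM^{k(d-k)/(k+1)}/\delta^\ad$ for each $1\le k\le d-1$. Take $w=w_0$, and write $N_V$ for the norm associated with $V$.

\medskip\noindent\emph{Step 1: the prior.}
Partition $\cX$ into $K$ equal cubes with side between $24d\Gamma^dr$ and $48d\Gamma^dr$. This is possible for $r\le c$. The \emph{core} of a cube is the set of its points at distance at least $6\Gamma^dr$ from its boundary. The core occupies at least a fraction $(1-1/(2d))^d\ge1/2$ of the cube.

The key of cube $i$ is a uniformly random $k$-dimensional subspace $V_i$. Given $J$ and $V=V_J$, draw independently:
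\begin{itemize}
\item $\theta_0$ uniformly in the core of cube $J$;
\item $\theta_{j+1}-\theta_j$ uniformly in the ball of radius $b_jr$ in $V$, for $0\le j<k$;
\item $\theta-\theta_k$ uniformly on the sphere of radius $r$ in $V$.
\end{itemize}
These points, the point $\theta'$ and the set $E_0$ all lie within $6b_0r<6\Gamma^dr$ of $\theta_0$. They are thus inside cube $J$, and the points form a chain. Let $f$ be its function.

Fix the keys and call the resulting prior $\pi$. Given $J$, the point $\theta_0$ has density at most $2K$. So does $\theta$, which is $\theta_0$ plus an independent vector. As $\theta$ stays in cube $J$, its density $\varrho$ under $\pi$ is at most $2$. Let $\pi'$ be the law of the function $L\|\cdot-z\|\in\cF^\kappa$, where $z$ has density $2-\varrho$ on $\cX$. Then $(\pi+\pi')/2$ is $0$-uniform. Consequently,
\begin{equation}\label{eq:half}
\text{every adversary succeeds under $\pi$ with probability at most $2\delta^\ad$.}
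\end{equation}

Call $(y_0,\dots,y_k)$ a \emph{$V$-frame} if, for $1\le j\le k$,
\[
\dist\big(y_j,\aff(y_0,\dots,y_{j-1})\big)\ge r\qquad\text{and}\qquad N_V(y_j-y_0)\le12b_0.
\]
Let $s_i=1$ if some $k+1$ queries in cube $i$ form a $V_i$-frame, and $s_i=0$ otherwise.

\medskip\noindent\emph{Step 2: the true cube contains a frame with probability at least $1/4$.}
Let $y_j$ be the first query in $E_j$, if there is one. By Lemma~\ref{lem:visits} and nesting, all of $y_0,\dots,y_k$ exist with probability at least $1/2$.

Fix $j<k$. Condition on $J,V,\theta_0,\dots,\theta_j$, the learner's randomness and the sequence of oracle noises. By Lemma~\ref{lem:chain}, these determine the queries up to and including the first one in $E_j$. They therefore determine whether $y_j$ exists and, if it does, the points $y_0,\dots,y_j$. The increment $\theta_{j+1}-\theta_j$ is still uniform in its ball.

When $y_j$ exists, $A_j=P_V\aff(y_0,\dots,y_j)$ lies in an affine hyperplane of $V$. Let $v_k$ be the volume of the unit $k$-ball. The fraction of that ball within distance $t$ of a hyperplane is at most $2tv_{k-1}/v_k$. This is at most $kt$, because the ball contains a double cone of volume $2v_{k-1}/k$. Thus
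\[
\bP\big(y_j\text{ exists and }\dist(P_V\theta_{j+1},A_j)\le7b_{j+1}r\big)\le7k/\Gamma.
\]
The sum over $j<k$ is at most $7k^2/\Gamma\le1/4$. So with probability at least $1/4$, all the $y_j$ exist and none of these events occurs.

In that case, since $\|y_{j+1}-\theta_{j+1}\|\le6b_{j+1}r$,
\[
\dist\big(y_{j+1},\aff(y_0,\dots,y_j)\big)\ge\dist(P_Vy_{j+1},A_j)\ge b_{j+1}r\ge r.
\]
All the $y_j$ lie in $E_0$, so $N_V(y_j-y_0)\le12b_0$. They form a $V$-frame in cube $J$. Condition (i) of Lemma~\ref{lem:key} holds with $m=1$ and $\alpha=1/4$.

\medskip\noindent\emph{Step 3: a fixed tuple is rarely a frame.}
Fix $y_0,\dots,y_k$. Let $Y$ be the $d\times k$ matrix with columns $(y_j-y_0)/r$, and let $V'$ be its column span. Suppose the tuple is a $V$-frame. Gram--Schmidt orthogonalization gives $\det(Y^\top Y)\ge1$, and $\|Y\|\le C$. So the least singular value of $Y$ is at least $c$. Also $\|P_{V^\perp}Y\|\le Cw/r$. It follows that $\dim V'=k$ and
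\[
\|P_{V^\perp}P_{V'}\|\le\tau:=C/M.
\]

We bound the probability of this inequality for fixed $V'$ and uniform $V$. By rotation invariance, we may instead fix $V$ to be the span of the first $k$ coordinate vectors and let $V'$ be the column span of a standard Gaussian $d\times k$ matrix $Z$. Again by rotation invariance, $V'$ is independent of the Frobenius norm $\|Z\|_F$. If the inequality holds and $\|Z\|_F\le1$, then all $k(d-k)$ entries in the last $d-k$ rows of $Z$ lie in $[-\tau,\tau]$. Therefore
\[
\bP\big((y_0,\dots,y_k)\text{ is a $V$-frame}\big)\le\frac{\tau^{k(d-k)}}{\bP(\|Z\|_F\le1)}\le CM^{-k(d-k)}.
\]

\medskip\noindent\emph{Step 4: conclusion.}
Suppose a fixed query sequence has $n_i$ points in cube $i$. A union bound over tuples and the inequality $\min\{1,x\}\le x^{1/(k+1)}$ give
\[
\bE s_i\le\min\big\{1,\,Cn_i^{k+1}M^{-k(d-k)}\big\}\le Cn_iM^{-k(d-k)/(k+1)}.
\]
So condition (ii) holds with $\eta=CM^{-k(d-k)/(k+1)}$. The adversary outputs the center of the selected cube. He succeeds if he selects $J$, because $\rho_-\ge Cr$. Lemma~\ref{lem:key} and~\eqref{eq:half} give $2\delta^\ad\ge1/(4(1+\eta T))$. Since $\delta^\ad\le1/16$, we obtain $T\ge1/(16\delta^\ad\eta)$.
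\end{proof}

\subsection{Algorithm and Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $I$ be the largest integer with $2^Ih\le1$. Then $I\ge1$, as $h\le1/14$. Set
\[
S=\big\lceil(6/\delta^\ad)^{1/d}\big\rceil,\qquad\beta=\min\{\delta,\delta^\ad/2\},\qquad\beta_i=2^{-i-1}\beta\quad(0\le i\le I).
\]
Let $r_0=r$ and $R_I=5/2$. For $1\le i\le I$ let
\[
r_i=2^ih,\qquad t_i=4di^2r_i,\qquad R_{i-1}=2t_i.
\]
Stage $i\ge1$ uses Lemma~\ref{lem:passive} with point error and accuracy $r_i$. Stage $0$ uses it with the target error measure and accuracy $\eps$. Let $n_i$ be the sample size in that lemma for half-side $R_i$ and failure probability $\beta_i$.

\begin{algorithm}[ht]
\caption{Secure localization}\label{alg}
\begin{algorithmic}[1]
\STATE Set $z_I=(1/2,\dots,1/2)$.
\FOR{$i=I,I-1,\dots,0$}
\STATE Draw $n_i$ independent uniform sample points in $Q_i=z_i+[-R_i,R_i]^d$.
\FOR{each sample point $\xi$, in the order drawn}
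\STATE Query the $S^d$ points of $(\xi+S^{-1}\bZ^d)\cap[0,1)^d$ in lexicographic order.
\STATE If $\xi\in[0,1)^d$, keep the gradient returned at $\xi$.
\ENDFOR
\STATE Compute the estimate $\hat x_i$ of Lemma~\ref{lem:passive}.
\STATE If $i\ge1$, draw $z_{i-1}$ uniformly from $\hat x_i+[-t_i,t_i]^d$.
\ENDFOR
\STATE Output $\hX=\hat x_0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
\emph{Accuracy.}
Say that a stage succeeds if its error is below its prescribed accuracy. The cube $Q_I=[-2,3]^d$ contains $x_f^*+[-2r_I,2r_I]^d$. If stage $i\ge1$ succeeds, then
\[
\|z_{i-1}-x_f^*\|_\infty+2r_{i-1}\le t_i+2r_i\le R_{i-1},
\]
so Lemma~\ref{lem:passive} applies to stage $i-1$, conditionally on the past. All stages therefore succeed with probability at least $1-\sum_i\beta_i\ge1-\beta\ge1-\delta$.

\medskip\noindent\emph{Privacy.}
Let $\cE$ be the event that stages $I,\dots,1$ succeed. Let $\Omega$ be the list of all centers $z_i$ and all sample points. For $u\in\cX$, define a reference law $\bQ_u$ for $\Omega$ as follows. The center $z_I$ is as in the algorithm. For $i\ge1$ the centers $z_{i-1}$ are independent and uniform on $u+[-t_i-2r_i,\,t_i+2r_i]^d$. Given the centers, the sample points are drawn as in the algorithm.

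Fix $f$ and $u$ with $\|x_f^*-u\|_\infty\le h$. We claim that for every measurable $F\ge0$,
\begin{equation}\label{eq:dom}
\bE_f\big[F(\Omega)\mathbf 1_\cE\big]\le3\,\bE_{\bQ_u}F(\Omega).
\end{equation}
Condition on the whole history up to the computation of $\hat x_i$, including the responses, and suppose that stage $i\ge1$ succeeded. Then $\|\hat x_i-u\|_\infty\le r_i+h\le2r_i$. So the cube from which $z_{i-1}$ is drawn lies inside its reference cube. The conditional density of $z_{i-1}$ is thus at most
\[
(1+2r_i/t_i)^d\le e^{1/(2i^2)}
\]
times the reference density, and the reference density does not depend on the history. Given $z_{i-1}$, the next sample points have the same law in both processes. Apply this bound successively for $i=1,2,\dots,I$, each time integrating out $z_{i-1}$ and its sample points and dropping the indicator that stage $i$ succeeded. The total factor is at most $e^{\pi^2/12}<3$, which proves~\eqref{eq:dom}.

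The query sequence is a function of the sample points modulo $S^{-1}\bZ^d$. Its law under $\bQ_u$ is therefore unchanged when $u$ is shifted by a vector of this lattice. The same is true of the law of $\hX^\ad$.

Now take an $h$-uniform prior with its coupled point $U$. If the adversary succeeds, then $\|\hX^\ad-U\|_\infty\le\rho:=\rho_++h$. Since $S<7(\delta^\ad)^{-1/d}$, the hypothesis gives $2\rho<1/S$. Applying~\eqref{eq:dom} conditionally on $(f,U)$, we get
\begin{align*}
\bP\big(\err(\hX^\ad,f)\le\eps^\ad\big)
&\le\beta+3\int_\cX\bQ_u\big(\|\hX^\ad-u\|_\infty\le\rho\big)\,du\\
&=\beta+3\int_{[0,1/S)^d}\ \sum_{j\in\{0,\dots,S-1\}^d}\bQ_u\big(\|\hX^\ad-u-j/S\|_\infty\le\rho\big)\,du.
\end{align*}
The events in the sum are disjoint. So the right side is at most $\beta+3S^{-d}\le\delta^\ad$.

\medskip\noindent\emph{Number of queries.}
The algorithm always makes $S^d\sum_in_i$ queries, and $S^d\le C/\delta^\ad$. Since $R_0=16dh$,
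\[
n_0\le C\Big(1+\frac{\sigma^2}{L^2}\Big)\Big(\frac hr\Big)^dM^p\,\ell\,\log\frac{hM}{r\beta}.
\]
For $i\ge1$ we have $2\le R_i/r_i\le16d(i+1)^2$. The value of $M$ at scale $r_i$ is $M_i=2L/(\lambda r_i^{\kappa-1})$, which satisfies $4\le M_i\le2^{-i(\kappa-1)}M$. For point error, the factor $M^p\ell$ of Lemma~\ref{lem:passive} at this scale is $M_i^2\log M_i$ if $d=3$ and $M_i^{\max\{2,d-1\}}$ otherwise. It is at most $M_i^p\ell$, where $p$ and $\ell$ refer to the target error measure. Hence
\[
n_i\le C\Big(1+\frac{\sigma^2}{L^2}\Big)(i+1)^{2d+1}\,2^{-ip(\kappa-1)}M^p\,\ell\,\log\frac M\beta.
\]
Because $\kappa>1$ and $h\ge r$, the sum over $i\ge1$ is at most a constant times the bound for $n_0$. Finally $\beta\ge\delta\delta^\ad/2$, which gives the stated number of queries.
\end{proof}

\end{document}
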